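# Filter-based stochastic search is nearly instance optimal for global optimization with max-type functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A filter method compresses all constraints into one violation measure and decides by comparisons. We study what this costs in global optimization over a box. The objective and the inequality constraints are maxima of finitely many functions of Hölder smoothness $s\ge 1$, and the equality constraints have that smoothness. We propose a stochastic algorithm whose sample points depend only on the ranks of the objective values and the order of magnitude of the violation. Fix the dimension, the smoothness, the norm and the number of smooth pieces. Then, on each individual problem, the expected number of evaluations is at most a polylogarithmic factor above that of any algorithm that is valid on the class and receives all derivatives of all pieces. This comparison allows constant factors in the accuracy and in the smoothness bound. In particular, accuracy $\varepsilon$ costs $\varepsilon^{-n/s}$ evaluations up to logarithms, and this exponent is optimal. Neither convexity nor a constraint qualification is assumed. Only evaluations are counted, and the constants are large.

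**Keywords** Global optimization · Filter method · Comparison oracle · Evaluation complexity

## 1 Introduction

This paper asks how many evaluations a filter method must lose, in global optimization, because of the information that it discards. We consider the problem

$$\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & c_i(x)\le 0,\ i\in\mathcal I\\ & c_i(x)=0,\ i\in\mathcal E\\ & x\in\mathcal D=[0,1]^n,\end{array}\tag{1}$$

with optimal value $f^*$. The objective and each inequality constraint are maxima of finitely many smooth functions, called *pieces*, and the equality constraints are smooth. This includes smooth nonlinear programs, finite minimax problems and nonlinear $\ell_1$ fitting. Put $c_i^+=\max\{0,c_i\}$ for $i\in\mathcal I$ and $c_i^+=c_i$ for $i\in\mathcal E$. The constraint violation is $h(x)=\|c^+(x)\|$, for an arbitrary norm. A point $x\in\mathcal D$ is an *$\varepsilon$-solution* if

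$$f(x)\le f^*+\varepsilon\quad\text{and}\quad h(x)\le\varepsilon .$$

The filter of Fletcher and Leyffer [6] replaces penalty parameters by dominance between pairs $(f,h)$. It has been used in direct search [1] and in stochastic global search [10,15]. The Filter-based Stochastic Algorithm (FbSA) of Macêdo, Karas, Costa and Rocha [10] draws random points outside a forbidden region. Its analysis concerns almost sure convergence and does not bound the number of evaluations. In the experiments of [10], methods that fit a surrogate to each constraint [14,16] do much better on several problems with relaxed equalities.

There is reason to suspect that such a gap is unavoidable. For functions of smoothness $s$, the worst-case complexity of global optimization is of order $\varepsilon^{-n/s}$ [13]. But $f$ and $h$ are in general only Lipschitz, and the Lipschitz class costs $\varepsilon^{-n}$. Moreover, for $s>2$ a uniformly accurate surrogate of $h$ cannot be built from its values at the smooth rate. Distinguishing $\max\{0,4\varepsilon-\|x-a\|_2^2\}$ from zero, with $a$ unknown, already takes order $\varepsilon^{-n/2}$ evaluations.

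Earlier guarantees either use richer information or do not exploit high smoothness. Vinod, Israel and Topcu [18] obtain $\varepsilon^{-n/2}$ from values and gradients of the objective and the constraints. Bounds that are nearly sharp on each instance are known for unconstrained Lipschitz functions with exact values [2,8], and there are local minimax rates for smooth functions with noisy values [19]. Gebken and Ulbrich [7] exploit higher smoothness of nonsmooth functions locally, using derivatives. The partition methods of [3,12] need only ranks. Their analysis uses only the growth of $f$ around a minimizer, however, and at a kink it gives the worst-case exponent $n$ for every $s$.

In this paper, we show that the loss is at most polylogarithmic. We call *filter information* the ranks of the values of $f$ together with the values of $h$ rounded up to a power of two. It reveals no derivative, no individual constraint and no active piece. We construct an algorithm, FbSA-R, that chooses its points from this information alone. Suppose that the dimension, the smoothness, the norm and the number of pieces are fixed. Theorem 2 then bounds the expected number of evaluations on a problem $\mathcal P$ by

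$$\operatorname{polylog}(L/\varepsilon)\,\bigl(1+N^*(\mathcal P,\gamma\varepsilon)\bigr).$$

Here $\gamma>0$ is a constant and the pieces of $\mathcal P$ have Hölder norm at most $L/2$. The quantity $N^*$ is the least cost on $\mathcal P$ of any algorithm that is valid under the bound $L$ and observes the germs of all pieces at each query. To our knowledge, even the resulting worst-case exponent $n/s$ is new for rank-based minimization of a single smooth function with $s>2$.

The algorithm does not approximate $f$ or $h$. It forbids a point when the observed ranking cannot be explained by a few polynomials that vanish at that point. The main step, Lemma 1, shows that a short ranking always forbids something, although the assignment of sample points to pieces is unknown.

Several ingredients come from earlier work. Sampling among points compatible with a ranking model was proposed by Malherbe and Vayatis [11]. The symmetry argument in Lemma 2 is due to Kane, Lovett, Moran and Zhang [9], and Cohen-Addad et al. [4] use it to minimize exactly linear functions by comparisons. Lemma 1 combines a Ramsey-type selection with the grouping of integer points by their distance to a subspace, a device of Edwards and Varadarajan [5]; see also [17]. Keeping the best cells at each depth follows [3], and Lemma 4 adapts the perturbation argument of [2].

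Section 2 treats the search in one cell. Section 3 presents FbSA-R and the main results. Section 4 shows the limits of these results, and Section 5 concludes.

## 2 Stochastic search in a cell

### 2.1 The algorithm

The algorithm has three integer parameters: a degree $d\ge0$, a number of classes $p\ge1$ and a slack $K\ge1$. We write $\nu=\binom{n+d}{n}$.

A *power of two* is a number $2^i$ with $i\in\mathbb Z$. Let $\hat h(x)$ be the least power of two that is at least $h(x)$, with $\hat h(x)=0$ if $h(x)=0$. A *tolerance* $\tau$ is a power of two, so $h(x)\le\tau$ if and only if $\hat h(x)\le\tau$. We write $x\preceq_\tau y$ when

$$\bigl(\max\{\hat h(x),\tau\},f(x)\bigr)\le\bigl(\max\{\hat h(y),\tau\},f(y)\bigr)$$

in the lexicographic order. Filter information determines this total preorder.

A *cell of depth $j$* is a closed dyadic cube $Q\subseteq\mathcal D$ of side $2^{-j}$. Its grid is $\Gamma(Q)=Q\cap2^{-j(d+1)}\mathbb Z^n$.

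**Definition 1** Fix a tolerance $\tau$. A point $x$ is *acceptable* to a finite set $Y$ if there are a partition of $Y$ into possibly empty classes $Y_1,\dots,Y_p$ and polynomials $q_1,\dots,q_p$ of degree at most $d$ such that, for each $b$,

$$q_b(x)=0,\qquad 0<q_b(y)\le Kq_b(y')\quad\text{for all }y,y'\in Y_b\text{ with }y\preceq_\tau y'.\tag{2}$$

Otherwise $x$ is *forbidden* by $Y$.

A point acceptable to $Y$ is acceptable to every subset of $Y$, and each point of $Y$ is forbidden by $Y$. Testing acceptability amounts to finitely many linear feasibility problems and needs no evaluation at $x$.

The sample size at depth $j$ is determined by

$$\Theta_j=(4K\nu3^\nu)^\nu+\nu(jd^2+\nu),\qquad N_j=(2p\Theta_j)^{p\nu+1}.$$

**Algorithm 1 - Cell search**

**Require:** a cell $Q$ of depth $j$ and a tolerance $\tau$

1. set $U=\Gamma(Q)$
2. **while** $U\neq\emptyset$ **do**
   - draw $2N_j$ independent uniform points of $U$, evaluate them, and call their set $Y$
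   - remove from $U$ all points forbidden by $Y$
3. **return** a $\preceq_\tau$-least point $y(Q,\tau)$ among those evaluated in this call

Every iteration removes at least the points drawn, so the algorithm terminates.

### 2.2 Convergence analysis

The first two lemmas need no assumption on $f$ or $h$.

**Lemma 1** *Let $Q$ have depth $j$, and let $y_1\preceq_\tau\dots\preceq_\tau y_N$ be points of $\Gamma(Q)$. If each $y_t$ is acceptable to $\{y_1,\dots,y_{t-1}\}$, then $N\le N_j$.*

*Proof* After an affine change of variables, the grid is $\{0,\dots,2^{jd}\}^n$. Let $v_t\in\mathbb Z^\nu$ be the vector of all monomials of degree at most $d$ evaluated at $y_t$. Its Euclidean norm lies in $[1,R]$, where $R=\nu2^{jd^2}$.

Suppose that a subspace $V$ is spanned by $k$ independent vectors among the $v_i$, and that $v_t\notin V$. Then $\operatorname{dist}(v_t,V)^2$ is a quotient of Gram determinants. The numerator is a positive integer and the denominator is at most $R^{2k}$. Hence

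$$R^{1-\nu}\le\operatorname{dist}(v_t,V)\le R.\tag{3}$$

This range is covered by $\nu(jd^2+\nu)$ intervals of the form $[r,2r)$.

For each $t$, fix a partition and polynomials $q_{t,1},\dots,q_{t,p}$ that show the acceptability of $y_t$. For $i<t$, let $\chi_t(i)$ be the class of $y_i$ in that partition.

We maintain a set $S\subseteq\{1,\dots,N\}$ and lists $I_1,\dots,I_p$ of indices smaller than $\min S$. For a given $b$, write $u_1,\dots,u_k$ for the vectors indexed by $I_b$, and put $V_i=\operatorname{span}\{u_1,\dots,u_i\}$, with $V_0=\{0\}$. The following properties will hold for every $b$.

(a) $\chi_t(i)=b$ for all $i\in I_b$ and $t\in S$.

(b) The vectors $u_1,\dots,u_k$ are independent. For $1\le i\le k$ and $v\in\{u_{i+1},\dots,u_k\}\cup\{v_t:t\in S\}$,
$$\operatorname{dist}(v,V_{i-1})\le2\operatorname{dist}(u_i,V_{i-1}).$$

(c) The list is either open or closed. It is *open* if the distances $\operatorname{dist}(v_t,V_k)$, $t\in S$, are positive and within a factor two of each other. It is *closed* if all $v_t$, $t\in S$, lie in $V_k$ and their coordinate vectors in the basis $u_1,\dots,u_k$ differ pairwise by at most $1/(2K)$ in the $\ell_1$ norm.

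We start with empty lists. Grouping the $v_t$ by their norms gives a set $S$ with $|S|\ge N/\Theta_j$ for which all lists are open.

Now suppose that $|S|\ge2$, and let $a=\min S$. Choose a most frequent value $b$ of $\chi_t(a)$ over $t\in S\setminus\{a\}$, and let $S'$ be the set of indices giving this value. Then $|S'|\ge|S|/(2p)$.

We claim that $I_b$ is open. If it were closed, take $t\in S'$. Then

$$v_a-v_t=\sum_{i\in I_b}\beta_iv_i,\qquad\sum_{i\in I_b}|\beta_i|\le\frac1{2K}.$$

Put $q=q_{t,b}$. The points $y_a$ and $y_i$, $i\in I_b$, all belong to class $b$ of the partition for $t$, and $y_i\preceq_\tau y_a$. Since $q$ is linear in the monomials, (2) gives

$$0<q(y_a)=q(y_a)-q(y_t)=\sum_{i\in I_b}\beta_iq(y_i)\le\tfrac12q(y_a).$$

This contradiction proves the claim.

Append $a$ to $I_b$ and replace $S$ by $S'$. Property (a) holds by the choice of $S'$, and (b) holds because the list was open. The other lists keep their properties when $S$ shrinks. It remains to restore (c) for the extended list, which we again write as $u_1,\dots,u_k$.

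Suppose that $t\in S$ and $v_t=\sum_l\alpha_lu_l\in V_k$. Let $e_1,\dots,e_k$ be the orthonormal Gram–Schmidt basis, and put $r_i=\langle u_i,e_i\rangle=\operatorname{dist}(u_i,V_{i-1})$. By (b), $|\langle v_t,e_i\rangle|\le2r_i$ and $|\langle u_l,e_i\rangle|\le2r_i$ for $l>i$. Also $\langle u_l,e_i\rangle=0$ for $l<i$. Taking the inner product with $e_i$ yields

$$|\alpha_i|\le2+2\sum_{l>i}|\alpha_l|.$$

Backward induction gives $1+\sum_l|\alpha_l|\le3^k\le3^\nu$. These coordinate vectors are therefore covered by $(4K\nu3^\nu)^\nu$ cubes of side $1/(2K\nu)$.

Group the indices with $v_t\in V_k$ by these cubes, and the other indices by the intervals covering (3). There are at most $\Theta_j$ groups. Replacing $S$ by a largest group restores (c).

Each step thus extends one list and divides $|S|$ by at most $2p\Theta_j$. If $N>N_j$, we can perform $p\nu+1$ steps. This is impossible, because by (b) each list has at most $\nu$ entries. □

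From now on, $C$ denotes positive constants that depend only on $n,d,p,K$ and on the numbers $s,\kappa$ introduced below.

**Lemma 2** *At depth $j$, the expected number of evaluations of Algorithm 1 is at most $C(j+1)^{p\nu+2}$.*

*Proof* Condition on the set $U$ at the start of an iteration. Let $Z_1,\dots,Z_{2N_j}$ be the sample, and let $Z_0$ be one more independent uniform point of $U$. Call an index $i$ *free* if $Z_i$ is acceptable to $\{Z_l:l\ne i\}$.

When sorted by $\preceq_\tau$, the points with free indices satisfy the hypothesis of Lemma 1. So at most $N_j$ indices are free. By symmetry, the index $0$ is free with probability at most $N_j/(2N_j+1)<1/2$. This probability is the expected fraction of $U$ that survives the iteration.

Consequently, more than $k$ iterations occur with probability at most $2^{-k}|\Gamma(Q)|$. The expected number of iterations is at most $\log_2|\Gamma(Q)|+3\le C(j+1)$. Each uses $2N_j\le C(j+1)^{p\nu+1}$ evaluations. □

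We now state the hypotheses. For $s\ge1$, write $s=k+\theta$ with $k$ an integer and $0<\theta\le1$. Let $\|u\|_s$ be the least number that bounds, on $\mathcal D$, all partial derivatives of $u$ of orders $0,\dots,k$ and the $\theta$-Hölder constants of those of order $k$. Distances in $\mathcal D$ are taken in the maximum norm.

**H1** *The problem is feasible. The objective and each $c_i$, $i\in\mathcal I$, are maxima of finitely many pieces. For $i\in\mathcal E$, both $c_i$ and $-c_i$ count as constraint pieces. Every piece $u$ satisfies $\|u\|_s\le L$, where $s\ge1$ and $L\ge1$.*

**H2** *The norm defining $h$ satisfies $\kappa^{-1}\|\cdot\|_\infty\le\|\cdot\|\le\kappa\|\cdot\|_\infty$, where $\kappa\ge1$.*

**H3** *The parameters satisfy $d\ge s-1$ and $K\ge6\kappa^2$, and $p$ is at least the total number of pieces.*

Every norm satisfies H2 for some $\kappa$. Put $A=8\kappa n^sL$, and let $\tau_j$ be the power of two with

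$$A2^{-js}\le\tau_j<2A2^{-js}.\tag{4}$$

The next lemma holds for every outcome of the sampling.

**Lemma 3** *Assume H1–H3. Let $Q$ have depth $j$, and let $z\in Q$ satisfy $h(z)\le\tau_j/(8\kappa^2)$. Then $y=y(Q,\tau_j)$ satisfies*

$$h(y)\le\tau_j\quad\text{and}\quad f(y)\le f(z)+\tau_j.\tag{5}$$

*Proof* Write $\tau=\tau_j$ and $\eta=\tau/(8\kappa)\ge n^sL2^{-js}$. By Taylor's theorem, each piece $u$ is within $\eta$ on $Q$ of a polynomial $P_u$ of degree at most $d$. Choose $\bar z\in\Gamma(Q)$ at distance at most $2^{-j(d+1)}\le2^{-js}$ from $z$. The pieces are $nL$-Lipschitz, so $|u(\bar z)-u(z)|\le\eta$. Define

$$q_u=P_u-P_u(\bar z),\qquad a_u=u-u(z).$$

Then $q_u(\bar z)=0$, and $|q_u-a_u|\le3\eta$ on $Q$.

Suppose that no point evaluated in the call satisfies (5). We assign each such point $y$ to a piece.

If $h(y)\le\tau$, choose an objective piece with $u(y)=f(y)$. Then
$$a_u(y)\ge f(y)-f(z)>\tau\ge8\eta.$$
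If $y\preceq_\tau y'$ are both assigned to this piece, then $a_u(y)\le a_u(y')$.

If $h(y)>\tau$, choose a constraint piece with $u(y)=\|c^+(y)\|_\infty$. By H2, $u(y)>8\eta$ and $u(z)\le\kappa h(z)\le\eta$, so $a_u(y)>7\eta$. If $y\preceq_\tau y'$ are both assigned to this piece, then $h(y)\le2h(y')$, and so $u(y)\le2\kappa^2u(y')$. When $u(z)\le0$, this gives $a_u(y)\le2\kappa^2a_u(y')$. When $0<u(z)\le\eta$, it gives
$$a_u(y)\le2\kappa^2u(y')\le\tfrac{16}7\kappa^2a_u(y').$$

In both cases $a_u>7\eta$ at the points assigned to $u$, and hence $\frac47a_u\le q_u\le\frac{10}7a_u$ there. For two such points $y\preceq_\tau y'$, we obtain

$$0<q_u(y)\le\tfrac{40}7\kappa^2q_u(y')\le Kq_u(y').$$

Thus $\bar z$ is acceptable to every sample and is never removed, which contradicts termination with $U=\emptyset$. So some evaluated point satisfies (5), and then every $\preceq_\tau$-least evaluated point does. □

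## 3 The filter-based algorithm

### 3.1 Description of the algorithm

The appropriate tolerance $\tau_j$ depends on $s$ and $L$. To sample without knowing them, FbSA-R keeps the best cells for a whole range of tolerances.

#### 3.1.1 Filter and best point

The filter stores evaluated points whose pairs $(f,\hat h)$ are non-dominated. A new point is added unless a stored point is at least as good in both components. When it is added, the points that it dominates are deleted.

For $0<\varepsilon\le1/2$, the *best point* $X^*$ is the entry of least objective value among those with $\hat h\le\varepsilon$, if there is one. Once $X^*$ is an $\varepsilon$-solution, it remains one after every update.

#### 3.1.2 Sweeps

A *sweep* of depth $J\ge1$ and width $w\ge1$ uses the tolerances

$$\mathcal T_J=\{2^i:\ i\in\mathbb Z,\ |i|\le(d+1)J\}.$$

It starts with $\mathcal Q_0=\{\mathcal D\}$ and performs the following steps for $j=0,\dots,J$.

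1. Compute $y(Q,\tau)$ by Algorithm 1 for all $Q\in\mathcal Q_j$ and $\tau\in\mathcal T_J$, updating the filter after each evaluation.
2. For each $\tau\in\mathcal T_J$, sort the cells by their points $y(Q,\tau)$ under $\preceq_\tau$, breaking ties arbitrarily. Mark the first $w$ cells, or all of them if there are fewer.
3. Let $\mathcal Q_{j+1}$ consist of the $2^n$ children of every marked cell.

#### 3.1.3 Stopping criterion

Let $J_\varepsilon$ be the least $j$ with $\tau_j\le\varepsilon$. A sweep *passes the test* if $J\ge J_\varepsilon$, the point $X^*$ exists at its end, and the following holds. For every $j<J_\varepsilon$ and every unmarked $Q\in\mathcal Q_j$, the point $y=y(Q,\tau_j)$ satisfies

$$h(y)>\tau_j\quad\text{or}\quad f(y)>f(X^*)+\tau_j-\varepsilon.\tag{6}$$

This optional test uses $s,L,\kappa,\varepsilon$ and comparisons of objective values with a margin. It needs no new evaluation and has no influence on the points sampled.

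#### 3.1.4 The algorithm

**Algorithm 2 - FbSA-R**

**Require:** $d,p,K$

1. start with an empty filter and set $B=p\nu+5$
2. **for** $k=0,1,2,\dots$ and $i=0,\dots,\lfloor k/B\rfloor$ **do**
   - perform a sweep of depth $J=2^i$ and width $w=2^{k-iB}$
   - if the test is in use and the sweep passes it, **return** $X^*$

### 3.2 Convergence analysis

Let $T_\varepsilon$ be the number of evaluations up to the end of the first sweep that passes the test, whether or not the test is in use. Put

$$\Lambda=\log_2(2L/\varepsilon),\qquad\gamma=2^{-s-4}\kappa^{-2}.$$

Since $\tau_0\ge8$, we have $J_\varepsilon\ge1$. From (4) and $\tau_{J_\varepsilon}\le\varepsilon<\tau_{J_\varepsilon-1}$, it follows that

$$A/\varepsilon\le2^{sJ_\varepsilon}<2^{s+1}A/\varepsilon.\tag{7}$$

In particular, $J_\varepsilon\le C\Lambda$. For $j\le J_\varepsilon$, (4) and (7) give

$$\gamma\varepsilon\le\frac{\tau_j}{8\kappa^2},\qquad2^{-sJ_\varepsilon}\le\tau_j\le2^{sJ_\varepsilon}.\tag{8}$$

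Under H3, these $\tau_j$ therefore belong to $\mathcal T_J$ whenever $J\ge J_\varepsilon$.

Define

$$\varphi=\min\{f(x):x\in\mathcal D,\ h(x)\le\gamma\varepsilon\}\le f^*,$$

$$S_j=\{x\in\mathcal D:\ h(x)\le\tau_j,\ f(x)\le\varphi+\tau_j\}.$$

Let $W_j$ be the number of cells of depth $j$ that meet $S_j$, and let $W=\max_{j\le J_\varepsilon}W_j$.

**Theorem 1** *Assume H1–H3, and let $0<\varepsilon\le1/2$.*

*(i) If a sweep passes the test, then $X^*$ is an $\varepsilon$-solution.*

*(ii) $\mathbb E\,T_\varepsilon\le C\,W\Lambda^{p\nu+6}$.*

*Proof* (i) Fix a global minimizer and nested cells $Q_0\supset Q_1\supset\cdots$ containing it, with $Q_j$ of depth $j$. Suppose that, for some $j<J_\varepsilon$, the cell $Q_j$ belongs to $\mathcal Q_j$ and is unmarked. By Lemma 3, $y=y(Q_j,\tau_j)$ satisfies $h(y)\le\tau_j$ and $f(y)\le f^*+\tau_j$. Then (6) gives $f(X^*)<f^*+\varepsilon$.

Otherwise $Q_{J_\varepsilon}\in\mathcal Q_{J_\varepsilon}$. Lemma 3 then provides an evaluated point with $\hat h\le\varepsilon$ and $f\le f^*+\varepsilon$, so again $f(X^*)\le f^*+\varepsilon$. In both cases $h(X^*)\le\varepsilon$ by definition.

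(ii) We first show that every sweep with $J\ge J_\varepsilon$ and $w\ge W$ passes the test. For $j\le J_\varepsilon$ and $Q\in\mathcal Q_j$,

$$y(Q,\tau_j)\in S_j\quad\Longrightarrow\quad Q\text{ is marked}.\tag{9}$$

Indeed, each cell placed before $Q$ for the tolerance $\tau_j$ also has its point in $S_j$. So the position of $Q$ is at most $W_j\le w$.

Let $z$ attain the minimum $\varphi$. By (8), Lemma 3 applies to $z$ at every depth $j\le J_\varepsilon$. By (9) and induction, each of these $\mathcal Q_j$ has a cell containing $z$. Hence $X^*$ exists and $f(X^*)\le\varphi+\varepsilon$. A point $y(Q,\tau_j)$ that violates (6) now lies in $S_j$, so its cell is marked by (9). The test is passed.

A sweep calls Algorithm 1 at most $(J+1)2^nw|\mathcal T_J|^2\le CwJ^3$ times. By Lemma 2, applied conditionally on the past, its expected cost is at most $CwJ^B$. Stage $k$ of Algorithm 2 therefore has expected cost at most $C(k+1)2^k$.

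Choose powers of two with $J_\varepsilon\le J<2J_\varepsilon$ and $W\le w<2W$. This sweep occurs at the stage with $2^k=wJ^B$. Since $W\le2^{nJ_\varepsilon}$, we have $k+1\le CJ_\varepsilon$. Summing over the stages up to $k$ gives

$$\mathbb E\,T_\varepsilon\le C(k+1)2^k\le CWJ_\varepsilon^{B+1}\le CW\Lambda^{p\nu+6}.\qquad\square$$

We next compare $W$ with the cost of algorithms that have complete local information. Given a problem $\mathcal P$, let $\mathcal C(L)$ be the class of feasible problems with the same dimension, norm, index sets and numbers of pieces, whose pieces satisfy $\|u\|_s\le L$.

**Definition 2** A *full-information algorithm* is a possibly randomized algorithm that receives, at each query point, the germ of every piece. It is *$\delta$-valid* if, on every problem of $\mathcal C(L)$, it returns a $\delta$-solution with probability at least $2/3$. We denote by $N^*(\mathcal P,\delta)$ the infimum, over such algorithms, of the expected number of queries on $\mathcal P$.

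The competing algorithm may thus be designed for $\mathcal P$, provided that it remains valid on the class.

**Lemma 4** *Assume H1 and H2, and let $0<\varepsilon\le1/2$. If $\mathcal P\in\mathcal C(L/2)$, then $W\le C\bigl(1+N^*(\mathcal P,\gamma\varepsilon)\bigr)$.*

*Proof* Fix a $C^\infty$ function $\psi:\mathbb R^n\to[0,1]$ supported in $[-1,1]^n$, with $\psi(0)=1$. There is $C_\psi$ such that $\|\psi((\cdot-x)/r)\|_s\le C_\psi r^{-s}$ for all $x$ and $0<r\le1$. Choose a positive integer $m$ with $m^s\ge96\kappa^2n^sC_\psi$.

Let $j\le J_\varepsilon$ and $r=m2^{-j}$. If $r>1$, then $W_j\le2^{jn}<m^n$. So assume $r\le1$.

Group the cells meeting $S_j$ by their integer coordinates modulo $2m+2$. A largest group gives points $x_1,\dots,x_M\in S_j$, with $M\ge W_j/(2m+2)^n$, whose closed balls $B_1,\dots,B_M$ of radius $r$ are disjoint.

Put $\psi_k=\psi((\cdot-x_k)/r)$, and let $\mathcal P_k$ have the data

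$$f-3\tau_j\psi_k,\qquad c_i-c_i^+(x_k)\psi_k\quad(i\in\mathcal I\cup\mathcal E).$$

For a function given as a maximum, the same term is subtracted from each piece. Since $|c_i^+(x_k)|\le\kappa\tau_j$, the norm of each piece increases by at most $3\kappa\tau_jC_\psi r^{-s}\le L/2$. The point $x_k$ is feasible for $\mathcal P_k$, with objective value at most $\varphi-2\tau_j$. In particular, $\mathcal P_k\in\mathcal C(L)$.

By (8), every $\gamma\varepsilon$-solution of $\mathcal P_k$ has objective value below $\varphi$. Outside $B_k$ the data are those of $\mathcal P$, where $h\le\gamma\varepsilon$ implies $f\ge\varphi$. So all these solutions lie in $B_k$.

Consider a $\gamma\varepsilon$-valid algorithm, and count its output as one more query. On $\mathcal P_k$, it queries a point of $B_k$ with probability at least $2/3$. With the same random choices, its runs on $\mathcal P$ and $\mathcal P_k$ agree up to the first such query. The same probability bound therefore holds on $\mathcal P$. Summing over the disjoint balls gives $1+N^*(\mathcal P,\gamma\varepsilon)\ge2M/3$. □

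This yields the main result.

**Theorem 2** *Assume H1–H3, and let $0<\varepsilon\le1/2$. With its stopping test, FbSA-R returns an $\varepsilon$-solution on every problem of $\mathcal C(L)$. On every $\mathcal P\in\mathcal C(L/2)$,*

$$\mathbb E\,T_\varepsilon\le C\,\Lambda^{p\nu+6}\bigl(1+N^*(\mathcal P,\gamma\varepsilon)\bigr).$$

*Without the test, FbSA-R uses only filter information and $d,p,K$, and its best point is an $\varepsilon$-solution from evaluation $T_\varepsilon$ on.*

*Proof* Combine Theorem 1 with Lemma 4. The last statement holds because the test does not affect the sample points. □

**Theorem 3** *Assume H1–H3, and let $0<\varepsilon\le1/2$.*

*(i) We have $\mathbb E\,T_\varepsilon\le C(L/\varepsilon)^{n/s}\Lambda^{p\nu+6}$. No valid full-information algorithm has a worst-case exponent smaller than $n/s$.*

*(ii) Suppose that the set $\mathcal X^*$ of global minimizers is finite and that, for some $\mu>0$,*
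$$\max\{f(x)-f^*,h(x)\}\ge\mu\operatorname{dist}(x,\mathcal X^*)^s\quad\text{for all }x\in\mathcal D.$$
*Then $\mathbb E\,T_\varepsilon\le C_{\mathcal P}\Lambda^{p\nu+6}$, with $C_{\mathcal P}$ independent of $\varepsilon$.*

*(iii) Almost surely, for all sufficiently small powers of two $\varepsilon$, $T_\varepsilon$ is at most $\Lambda^2$ times the applicable upper bound.*

*Proof* (i) By (7), $W\le2^{nJ_\varepsilon}\le C(L/\varepsilon)^{n/s}$. For the problem whose pieces are all zero, $W=2^{nJ_\varepsilon}\ge(L/\varepsilon)^{n/s}$, and Lemma 4 gives the classical lower bound.

(ii) Since $\varphi\le f^*$, every point of $S_j$ is within $(\tau_j/\mu)^{1/s}\le(2A/\mu)^{1/s}2^{-j}$ of $\mathcal X^*$. So $W$ is bounded independently of $\varepsilon$.

(iii) For $\varepsilon=2^{-k}$, Markov's inequality bounds the probability of failure by $\Lambda^{-2}\le(k+1)^{-2}$. The Borel–Cantelli lemma completes the proof. □

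If no stopping test is required, the parameters need not be known either. Run copies with $d=p=K=i$, for $i=1,2,\dots$, with a common filter, and give copy $i$ one evaluation in every $2^i$. For a problem satisfying H1, some copy satisfies H3. The upper bounds then hold for the time to obtain an $\varepsilon$-solution, with a larger constant and a larger power of $\Lambda$.

## 4 Limits of the results

In this section, $n=1$, $L=4$ and $h=\|c^+\|_\infty$. With full information, $O(\varepsilon^{-1/s})$ queries suffice, whatever the number of pieces, and even if $f$ is a minimum of pieces. Indeed, Taylor polynomials on a grid give models $\tilde f,\tilde h$ with uniform error at most $\varepsilon/3$. Any $\varepsilon/3$-minimizer of $\tilde f$ on $\{\tilde h\le\varepsilon/3\}$ is then an $\varepsilon$-solution.

For a randomized algorithm, let $T$ count the evaluations until an $\varepsilon$-solution is first evaluated.

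**Theorem 4** *Let $s\ge1$, and let $\varepsilon$ be sufficiently small. For every algorithm of the kind indicated, there is a feasible problem whose pieces satisfy $\|u\|_s\le2$ and for which the following holds.*

*(i) The algorithm uses filter information, there are $m$ inequality constraints, $\varepsilon=2^{-4m-3}$, and $\mathbb E\,T\ge2^{m-3}$.*

*(ii) The algorithm uses only the ranks of $f$ and of $h$, there are two inequality constraints, and $\mathbb E\,T\ge1/(4\varepsilon)$.*

*(iii) The algorithm uses exact values of $f$, which is a minimum of two pieces, there are no constraints, and $\mathbb E\,T\ge1/(4\sqrt{2\varepsilon})$.*

*(iv) The algorithm uses filter information, $f$ is a maximum of two pieces, there are no constraints, and $\mathbb E\,T\ge c\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for an absolute $c>0$. If $s>1$, then $N^*(\mathcal P,\gamma\varepsilon)$ is bounded in terms of $s$ alone.*

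*Proof* Each part uses a family $\mathcal P_a$, with $a$ uniform in $[0,1]$. In (i)–(iii), all $\varepsilon$-solutions lie in $[a-r,a+r]$, and the answers do not depend on $a$ until that interval is sampled. So $P(T\le k)\le2rk$. Summing the tail probabilities shows that $\mathbb E\,T\ge1/(4r)$ for some $a$.

(i) Take $f=0$ and
$$c_i(x)=2\varepsilon\,\omega\bigl(4^{i-1}(x-a)^2\bigr),\qquad\omega(t)=t(2-t),\quad i=1,\dots,m.$$
These functions and all their derivatives are bounded by $56\varepsilon16^{m-1}<2$, and $a$ is feasible. If $|x-a|>r=2^{1-m}$, one of the arguments of $\omega$ lies in $[0.4,1.6]$. Hence $1.28\varepsilon\le h(x)\le2\varepsilon$ and $\hat h(x)=2\varepsilon$.

(ii) With $\psi$ as in Lemma 4, take
$$f(x)=x,\qquad c_1(x)=a-x,\qquad c_2(x)=\beta(2-x)\bigl(1-\psi((x-a)/\varepsilon)\bigr).$$
Choose $0<\beta\le\varepsilon/2$ so small that $\|c_2\|_s\le2$. Then $f^*=a$, and every $\varepsilon$-solution is within $r=\varepsilon$ of $a$. Outside this interval, $f$ is strictly increasing and $h$ is strictly decreasing.

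(iii) Take $f(x)=\min\{0,(x-a)^2-2\varepsilon\}$ and $r=\sqrt{2\varepsilon}$.

(iv) Take $f(x)=\max\{x-a,a-x\}$. For fixed random choices, each query is determined by the ranking of the earlier ones. The first $k$ queries thus range over at most $k^{k+1}$ points, and $P(T\le k)\le2\varepsilon k^{k+1}$. This gives the lower bound.

For $s>1$, a full-information algorithm can query a grid through $a$ of spacing $r$, where $4r^{\min\{s-1,1\}}\le1$. If the germs are those of $x-a$ and $a-x$, the smoothness bound forces the first piece to be nondecreasing and the second to be nonincreasing. Both vanish at $a$, so the algorithm can return $a$. Otherwise it uses the Taylor models above. □

Part (i), with $s>4$, shows that the factor in Theorem 2 cannot be polynomial in both $\Lambda$ and the number of pieces. Part (ii) shows that, for $s>1$, Pareto dominance alone is not enough: some information on the size of $h$ is needed. By (iii), the rate $\varepsilon^{-n/s}$ fails for minima of smooth functions when $s>2$. By (iv), the factor in Theorem 2 cannot be a constant when $s>1$.

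## 5 Conclusions

Consider max-type problems with fixed dimension, smoothness, norm and number of pieces. For them, ranks of the objective and the order of magnitude of the violation are nearly as useful as all derivatives of all pieces. Up to constant margins in the accuracy and in the smoothness bound, the loss in evaluations is polylogarithmic on every instance. In particular, neither aggregation of the constraints nor kinks of max type change the optimal exponent $n/s$.

These results concern FbSA-R and give no rate for the implementation in [10]. The sample sizes are very large, and the work between evaluations is not counted, so we make no claim of practical efficiency. The best power of the logarithm in Theorem 2 remains open, as does the need for any logarithm in Theorem 3(i).
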